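\documentclass[review]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{frontmatter}

\title{On the self-containedness of additive scatter functionals}
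\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Characterizations of the covariance matrix and of the cumulants through additivity over independent summands assume that the functional is self-contained, that is, depends only on the distribution of its argument. We ask whether this already follows from additivity. For scatter functionals on a rich probability space, we show that it does if and only if the domain is closed under taking square roots of tail probabilities. As a consequence, on the random vectors with all moments the covariance matrix is, up to scale, the only additive scatter functional, without any regularity conditions. On the square integrable vectors it is not characterized even by additivity, the independence property and full affine equivariance together. We also prove that every additive functional of vectors with all moments is the sum of a homomorphism and a self-contained functional, and that every continuous additive functional on $L^q$, $2 \le q < \infty$, is a linear functional plus a combination of cumulants.
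\end{abstract}

\begin{keyword}
Additivity\sep cumulant\sep independence\sep law invariance\sep scatter functional
\MSC[2020] 62H05 \sep 60E05 \sep 39B55
\end{keyword}

\end{frontmatter}

\section{The additivity of the covariance matrix}\label{sec:intro}

Fix an atomless probability space $(\Omega, \mathcal{F}, \PP)$ and identify random variables that agree almost surely. By a \textit{class} we mean a linear space $\cD(\R)$ of square integrable random variables in which membership is decided by the tails: if $y \in \cD(\R)$ and $\PP(|x|>t) = O\{\PP(|y|>t)\}$ as $t \to \infty$, then $x \in \cD(\R)$. The main examples are the spaces $\cL^q(\R)$ of variables with a finite $q$th moment, $2 \le q < \infty$, and their intersection $\cM(\R)$. The $p$-vectors with components in $\cD(\R)$ form the space $\cD(\R^p)$. We write $|\cdot|$ for the maximum norm and put $\|\bx\|_q = (\E|\bx|^q)^{1/q}$.

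A \textit{scatter functional} is a map $\bS$ from $\cD(\R^p)$ to the positive semidefinite $p \times p$ matrices that has the first of the following properties. Singular values are allowed because a class contains the constants. The covariance matrix has all four properties, which we number as in \cite{virta}.

\begin{itemize}
\item[\#1] Affine equivariance: $\bS(\bA\bx + \mathbf{b}) = \bA \bS(\bx) \bA^\top$ for all invertible $\bA$ and all $\mathbf{b}$.
\item[\#2] Additivity: $\bS(\bx+\by) = \bS(\bx) + \bS(\by)$ for independent $\bx$ and $\by$.
\item[\#3] Independence property: $\{\bS(\bx)\}_{jk} = 0$ for independent $x_j$ and $x_k$.
\item[\#4] Full affine equivariance: $\bS$ extends to all dimensions in such a way that \#1 holds for every rectangular $\bA$.
\end{itemize}

Answering a question of Nordhausen and Tyler \cite{nt}, Virta \cite{virta} showed that \#1 and \#2 single out $\Cov$ under two regularity conditions. One is continuity at the normal distribution. The other is needed because the functionals in \cite{virta} act on random vectors and not on distributions, so that they may also look at external variables. An example is the matrix $\Cov\{\E(\bx \mid y)\}$ of sliced inverse regression \cite{li}, with a fixed response $y$, and \cite{lno} studies a whole family of such supervised scatter functionals. We state the condition, and additivity, for general functionals.

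\begin{definition}
Let $F$ map $\cD(\R^p)$ into an abelian group. We call $F$ additive if $F(\bx+\by) = F(\bx)+F(\by)$ for all independent $\bx, \by$, and a homomorphism if this holds for all $\bx, \by$. We call $F$ self-contained if $F(\bx)$ depends only on the distribution of $\bx$. The defect of $F$ is the functional
\[
\Delta F(\bx,\by) = F(\bx+\by) - F(\bx) - F(\by)
\]
on $\cD(\R^{2p})$.
\end{definition}

The question of this note is the following: \textit{can an additive functional make use of external variables at all?} It can do so linearly, as $\bx \mapsto \E(\bw^\top \bx)$ does for a fixed random vector $\bw$. We will show that on $\cM$ homomorphisms are the only such possibility, that this is false on every $\cL^q$, and that it becomes true on $\cL^q$ under continuity at a single point. For scatter functionals we determine exactly the classes on which additivity implies self-containedness.

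The earlier work on additive functionals that we know of takes self-containedness for granted, as it concerns functions on convolution semigroups of distributions \cite{rs}. Closest to us is Mattner \cite{mattner99, mattner04}, who proved that the continuous real-valued additive functions of univariate distributions with all moments, or with a given number of them, are the linear combinations of cumulants. See \cite{cerda} for a recent related result. Versions in which monotonicity replaces continuity are given in \cite{mpst, fmt, whitmeyer}. In another direction, a continuous functional on a real Hilbert space of dimension at least two that is additive over all \textit{orthogonal} pairs has the form $c\|x\|^2 + \langle w, x \rangle$, see \cite{gs}. Independent pairs are far scarcer than orthogonal ones, and many variables are not a sum of two non-constant independent variables at all. Nevertheless, on the centered square integrable variables, Proposition \ref{prop:lq} below reaches the same conclusion from the independent pairs alone.

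\section{Two conditions on the domain}\label{sec:conditions}

The conditions we need concern the domain and not the functional. The first guarantees that additivity says something about every random vector.

\begin{definition}
The probability space is rich if for every random variable $x$ there is a uniformly distributed random variable independent of $x$.
\end{definition}

Such spaces are also known as saturated \cite{hk}, and a product of uncountably many unit intervals is an example. A sequence of variables can be coded into a single one. Hence on a rich space we can draw vectors with any given distributions independently of each other and of any given countable family. Moreover, by the transfer theorem \cite[Theorem 6.10]{kallenberg}, if $\bx$ has the first marginal of some joint distribution, then there is a $\by$ such that $(\bx,\by)$ has that joint distribution. In particular, a vector with distribution $\mu * \nu$ is a sum of independent vectors with distributions $\mu$ and $\nu$.

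Without richness there are counterexamples for a trivial reason. On $\Omega = (0,1)$, let $x_0$ be the quantile function of a continuous distribution whose support is compact and linearly independent over the rationals. Only constants are independent of $x_0$. Nor is $x_0$ a sum of two non-constant independent variables, as this would produce a non-trivial relation $a+d=b+c$ in its support. Doubling the variance of the variables $ax_0+b$, and of no others, therefore gives an additive scatter functional.

The second condition asks the class to contain, along with each variable, one with a much heavier tail.

\begin{definition}\label{def:sqrt}
A class $\cD(\R)$ has the square root property if for every $x \in \cD(\R)$ there is a $y \in \cD(\R)$ such that
\begin{equation}\label{eq:sqrt}
\PP(|x|>t) = O\{\PP(|y|>t)^2\}, \qquad t \to \infty.
\end{equation}
\end{definition}

The class $\cM$ has this property, as do the classes of bounded, sub-Gaussian and sub-exponential variables, since in each case the square root of an admissible tail is again admissible. No $\cL^q$ has it. Indeed, $\PP(|y|>t)^2$ is the tail of the minimum of two independent copies of $|y|$, and the moment of order $2q$ of this minimum is at most $(\E|y|^q)^2$. Thus the property would force $\cL^q \subset \cL^{2q}$.

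\section{The main results}\label{sec:results}

Throughout this section the probability space is rich, unless stated otherwise, and the dimension $p \ge 1$ is arbitrary. The lemmas are proved in \ref{sec:appendix}. The central one is Lemma \ref{lem:key}, a coupling construction that compares the values of an additive functional at two identically distributed vectors.

\begin{proposition}\label{prop:main}
For any class $\cD(\R)$ the following are equivalent.
\begin{itemize}
\item[i)] The class has the square root property.
\item[ii)] Every additive functional on $\cD(\R^p)$, with values in any abelian group, has a self-contained defect.
\item[iii)] Every additive scatter functional on $\cD(\R^p)$ is self-contained.
\end{itemize}
If they fail, there is a scatter functional that has all of the properties \#1--\#4 and agrees with $\Cov$ at the normal vectors of the class, but is not self-contained.
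\end{proposition}

\begin{proof}
Assume i) and let $F$ be additive. If $(\bx,\by)$ is independent of $(\bx',\by')$, then each of $\bx$, $\by$ and $\bx+\by$ is independent of its primed counterpart. Thus $\Delta F$ is additive on $\cD(\R^{2p})$. It vanishes whenever $\bx$ and $\by$ are independent, so Lemma \ref{lem:key} gives ii). Next, ii) implies iii), because every scatter functional satisfies
\[
\Delta \bS(\bx,\bx) = \bS(2\bx) - 2\bS(\bx) = 2\bS(\bx).
\]

It remains to construct the counterexample when i) fails. Call a linear subspace of $\cD(\R)$ solid if, along with $x$, it contains every $x'$ with $|x'| \le |x|$. Let $J$ be the set of those $x \in \cD(\R)$ that satisfy \eqref{eq:sqrt} for some $y \in \cD(\R)$. It is a solid subspace: if $y_1, y_2$ serve for $x_1, x_2$, then $2(|y_1|+|y_2|)$ serves for $x_1+x_2$. It contains the constants, and also each normal $x \in \cD(\R)$, for which $y=2x$ serves. For independent $y, z \in \cD(\R)$ it contains $\min(|y|,|z|)$, whose tail is at most $\PP(|y|+|z|>t)^2$.

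By assumption there is an $x_0 \in \cD(\R) \setminus J$. We use the standard construction of prime ideals in vector lattices \cite{lz}. By Zorn's lemma, there is a solid subspace $I \supset J$ that is maximal among those not containing $x_0$. If $y \notin I$, the solid subspace generated by $I$ and $y$ contains $x_0$, that is, $|x_0| \le u + c|y|$ for some $0 \le u \in I$ and $c \ge 0$. If also $z \notin I$, we may take the same $u$ and $c$ for both and obtain
\[
|x_0| \le u + c \min(|y|,|z|).
\]
For independent $y$ and $z$ the right-hand side would lie in $I$, which is impossible. So of any two independent variables of the class at least one is in $I$.

Take a linear functional $\lambda$ on $\cD(\R)$ that vanishes on $I$ and has $\lambda(x_0)=1$. Then
\begin{equation}\label{eq:lambda}
\lambda(y)\lambda(z) = 0 \quad \text{for all independent } y, z \in \cD(\R).
\end{equation}
Applying $\lambda$ componentwise, define in every dimension
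\begin{equation}\label{eq:counter}
\bS(\bx) = \Cov(\bx) + \lambda(\bx)\lambda(\bx)^\top.
\end{equation}
Properties \#1 and \#4 hold as $\lambda$ is linear and vanishes on constants, while \#2 and \#3 follow from \eqref{eq:lambda}. The second term of \eqref{eq:counter} vanishes at normal vectors. Finally, an independent copy $x_0'$ of $x_0$ has $\lambda(x_0')=0$ by \eqref{eq:lambda}. Hence $\{\bS(\bx)\}_{11}$ equals $\mathrm{Var}(x_0)+1$ when $x_1 = x_0$ and $\mathrm{Var}(x_0)$ when $x_1 = x_0'$, so $\bS$ is not self-contained.
\end{proof}

A functional is determined by its defect up to a homomorphism. Part ii) does not yet say that a self-contained functional with the same defect exists, but on $\cM$ we can produce one.

\begin{proposition}\label{prop:split}
Every additive functional $F: \cM(\R^p) \to \R$ is the sum of a homomorphism and a self-contained additive functional.
\end{proposition}

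\begin{proof}
Let $\be_1, \ldots, \be_p$ be the standard basis. The functional
\[
F(\bx) - \sum_{j=1}^p F(x_j \be_j) = \sum_{j=2}^p \Delta F \Big( \sum_{i<j} x_i \be_i, \, x_j \be_j \Big)
\]
is additive and, by Proposition \ref{prop:main}, self-contained. It therefore suffices to treat the functionals $x \mapsto F(x\be_j)$, and we assume $p=1$.

Let $\cG_m$ be the group of germs defined before Lemma \ref{lem:germ}, and let $\psi_\bx \in \cG_m$ be the germ of the logarithm of the characteristic function of $\bx \in \cM(\R^m)$. By Proposition \ref{prop:main} and Lemma \ref{lem:germ}, $\Delta F(x,y) = \Lambda(\psi_{(x,y)})$ for a group homomorphism $\Lambda: \cG_2 \to \R$. The defect vanishes on independent pairs and satisfies identically
\[
\Delta F(x,y) + \Delta F(x+y,z) = \Delta F(y,z) + \Delta F(x,y+z).
\]
Since the germs $\psi_\bx$ generate $\cG_m$, these two facts give
\begin{align}
\Lambda\{ a(s) + b(t) \} &= 0, && a, b \in \cG_1, \label{eq:rel1}\\
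\Lambda\{ g(s,t,0) + g(s,s,t) - g(0,s,t) - g(s,t,t) \} &= 0, && g \in \cG_3. \label{eq:rel2}
\end{align}

Define $T: \cG_2 \to \cG_1$ by $Th(s) = h(s,s) - h(s,0) - h(0,s)$. We claim that $Th = 0$ implies $\Lambda(h)=0$. For such an $h$, the germ $h_0(s,t) = h(s,t)-h(s,0)-h(0,t)$ vanishes on the lines $t=0$, $s=0$ and $s=t$, and $\Lambda(h_0)=\Lambda(h)$ by \eqref{eq:rel1}. By Taylor's formula, $h_0(s,t) = t\,\ell(s,t)$ with $\ell$ smooth. By continuity, $\ell$ vanishes on the lines $s=0$ and $s=t$ and satisfies $\ell(-s,-t) = -\overline{\ell(s,t)}$. Thus
\[
g(t_1,t_2,t_3) = (t_2-t_3)\,\ell(t_1,t_2)
\]
belongs to $\cG_3$. For this $g$ the first term in \eqref{eq:rel2} is $h_0$ and the other three are zero, which proves the claim.

Consequently $\Lambda = \Lambda_1 \circ T$ for a $\mathbb{Q}$-linear map $\Lambda_1$ on the range of $T$, which we extend $\mathbb{Q}$-linearly to $\cG_1$. The functional $G(x) = \Lambda_1(\psi_x)$ is additive and self-contained, and $\Delta G(x,y) = \Lambda_1(T\psi_{(x,y)}) = \Delta F(x,y)$. So $F-G$ is a homomorphism.
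\end{proof}

Such a decomposition makes $F(\bx)+F(-\bx)$ self-contained, so \eqref{eq:counter} shows that Proposition \ref{prop:split} fails on every $\cL^q$. Continuity at the origin restores it and leads to a complete list. For a multi-index $\alpha = (\alpha_1, \ldots, \alpha_p)$, we denote by $\kappa_\alpha(\bx)$ the corresponding joint cumulant, of order $|\alpha| = \alpha_1 + \cdots + \alpha_p$.

\begin{proposition}\label{prop:lq}
Let $2 \le q < \infty$. A functional $F: \cL^q(\R^p) \to \R$ is additive and continuous at the origin if and only if
\begin{equation}\label{eq:rep}
F(\bx) = \E(\bw^\top \bx) + \sum_{2 \le |\alpha| \le q} c_\alpha \kappa_\alpha(\bx)
\end{equation}
for some constants $c_\alpha$ and some random vector $\bw$ with $\|\bw\|_{q/(q-1)} < \infty$. For everywhere continuous $F$ the same holds on any atomless probability space.
\end{proposition}

\begin{proof}
The functionals \eqref{eq:rep} are additive and, by H\"older's inequality, continuous. Conversely, let $F$ be additive and continuous at the origin. We first work on $\cM$, which has the square root property. By Proposition \ref{prop:main} and Lemma \ref{lem:germ}, $\Delta F(\bx,\by)$ is there a finite linear combination of joint cumulants of $(\bx,\by)$. None has order one, since $\Delta F$ vanishes at constants. Putting $\by=\bx$ gives a finite expansion
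\begin{equation}\label{eq:double}
F(2\bx) - 2F(\bx) = \sum_{|\alpha| \ge 2} b_\alpha \kappa_\alpha(\bx), \qquad \bx \in \cM(\R^p).
\end{equation}
Suppose that the highest order $m$ occurring here exceeds $q$, and choose $\ba \in \R^p$ with $\sum_{|\alpha|=m} b_\alpha \ba^\alpha \ne 0$. Let $\bx_t = t\ba 1_{A_t}$, where $\PP(A_t)=t^{-m}$. Each cumulant of an indicator with mean $\varepsilon$ is $\varepsilon + O(\varepsilon^2)$. So as $t \to \infty$, the right-hand side of \eqref{eq:double} at $\bx_t$ tends to $\sum_{|\alpha|=m} b_\alpha \ba^\alpha$, although $\|\bx_t\|_q \to 0$. This contradicts continuity, and hence all orders are at most $q$.

We may therefore define on $\cL^q(\R^p)$ the additive functional
\[
L = F - \sum_{2 \le |\alpha| \le q} \frac{b_\alpha}{2^{|\alpha|}-2} \, \kappa_\alpha.
\]
On $\cM(\R^p)$ it satisfies $L(2\bx)=2L(\bx)$, and its defect is again a combination of joint cumulants of order at least two. Thus $Q(t) = \Delta L(t\bx,t\by)$ is a polynomial without a linear term that satisfies $Q(2t)=2Q(t)$, and so it is zero. Hence $L$ is a homomorphism on $\cM(\R^p)$. Being continuous at the origin, it is linear and bounded there, and so equals $\E(\bw^\top\bx)$ for some $\bw$ as in the statement. The remainder $R(\bx) = L(\bx) - \E(\bw^\top \bx)$ is additive, is continuous at the origin and vanishes on $\cM(\R^p)$. By Lemma \ref{lem:extend}, $R=0$.

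Finally, let the space be merely atomless and $F$ continuous. Richness was used only for the self-containedness of $\Delta F$ and in the last step. If $\bz, \bz'$ take finitely many values, a uniform variable independent of them can be built separately on each cell of the partition they generate. Lemma \ref{lem:key} then gives $\Delta F(\bz) = \Delta F(\bz')$ when they are identically distributed. The general case follows by continuity, on applying the same discretizations to $\bz$ and $\bz'$. In the last step $R=0$ because $\cM(\R^p)$ is dense in $\cL^q(\R^p)$.
\end{proof}

We can now return to the covariance matrix. Neither part of the next result assumes self-containedness.

\begin{proposition}\label{prop:cov}
An additive scatter functional $\bS$ on $\cD(\R^p)$ equals $c\,\Cov$ for some $c \ge 0$ in each of the following cases.
\begin{itemize}
\item[i)] $\cD = \cM$.
\item[ii)] $\cD = \cL^q$ with $2 \le q < \infty$, and $\bS$ is $\|\cdot\|_q$-continuous at the standard normal vectors.
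\end{itemize}
The continuity in ii) cannot be omitted, even if $\bS$ also satisfies \#3 and \#4.
\end{proposition}

\begin{proof}
In case i), $\bS$ is self-contained by Proposition \ref{prop:main}. A standard argument (compare \cite{fmt}) shows that $\mathrm{tr}\,\bS(\bx) \le C\|\bx\|_q^2$ for some $q$ and $C$. Otherwise, by scaling, there are $\bx_n \in \cM(\R^p)$ with $\|\bx_n\|_n \le 2^{-n}$ and $\mathrm{tr}\,\bS(\bx_n) \ge 1$, and by self-containedness we may take them independent. Their sum $\bx$ lies in $\cM(\R^p)$. Additivity and positive semidefiniteness then give $\mathrm{tr}\,\bS(\bx) \ge n$ for every $n$, a contradiction. By Lemma \ref{lem:germ}, the entries of $\bS$ are therefore finite linear combinations of cumulants.

In case ii), let $\|\bx_n\|_q \to 0$ and take a standard normal $\bz$ independent of the whole sequence. Then $\bS(\bx_n) = \bS(\bz+\bx_n)-\bS(\bz) \to \mathbf{0}$, so the entries of $\bS$ have the form \eqref{eq:rep}.

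In both cases the relation $\bS(t\bx)=t^2\bS(\bx)$ leaves only the cumulants of order two. Thus $\bS(\bx) = \Phi\{\Cov(\bx)\}$ for a linear map $\Phi$ on the symmetric matrices. By \#1, $\Phi(\bA\bA^\top) = \bA\Phi(\mathbf{I}_p)\bA^\top$ for invertible $\bA$. Orthogonal $\bA$ show that $\Phi(\mathbf{I}_p) = c\mathbf{I}_p$. Hence $\Phi$ is multiplication by $c$ on the positive-definite matrices, and by linearity everywhere. The last claim follows from Proposition \ref{prop:main}, as $\cL^q$ lacks the square root property.
\end{proof}

\section{Discussion}

We have shown that whether self-containedness is an assumption or a consequence of additivity depends on the tails allowed in the domain. On $\cM$, both regularity conditions can be removed from the additivity theorem of \cite{virta}. On $\cL^q$, self-containedness can be removed, but then continuity cannot. The continuity in Proposition \ref{prop:cov} is weaker than the normal continuity of \cite{virta}, which refers to convergence in distribution. The difference matters, because convergence in distribution does not control second moments, so that on $\cM$ and $\cL^q$ even $\Cov$ has only the weaker property.

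For the plug-in methods of \cite{nt}, the results mean that a response or an auxiliary variable is of no help in obtaining a variance decomposition. A mean square continuous supervised scatter functional that decomposes over all independent sums is a multiple of $\Cov$, and so ignores the response.

Two questions remain. The functional \eqref{eq:counter} relies on the axiom of choice, and we do not know whether a Borel measurable counterexample exists on a rich space. Also, the proof of Proposition \ref{prop:split} uses distributions with compactly supported characteristic functions, which cannot have exponentially decaying tails. We do not know whether its conclusion holds on every class with the square root property, for instance on the bounded variables.

\appendix

\section{Auxiliary results}\label{sec:appendix}

Only the last of the four lemmas requires the probability space to be rich. The first is the one place where the square root property is used.

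\begin{lemma}\label{lem:envelope}
Let $\cD(\R)$ have the square root property, let $w \in \cD(\R)$ with $w \ge 1$, and put $r(s) = \PP(w \ge |s|)^{1/2}$ for $s \in \R^m$. Then $0 < \int r < \infty$, and every random vector with density $r/\int r$ belongs to $\cD(\R^m)$.
\end{lemma}

\begin{proof}
Iterating \eqref{eq:sqrt} gives $y_j \in \cD(\R)$ with $\PP(w>t) = O\{\PP(|y_j|>t)^{2^j}\}$ for each $j$. By Chebyshev's inequality, $r$ decays faster than any power, so both $r$ and $r^{1/2}$ are integrable. Also $r=1$ near the origin. The last claim follows from
\[
\int_{|s|>t} r(s)\,ds \le \PP(w>t)^{1/4} \int r^{1/2} = O\{\PP(|y_2|>t)\}. \qedhere
\]
\end{proof}

For the next lemma, we pass from $\bz$ to $\bz'$ in finitely many steps, each of which changes the vector only on a small event. The change is then matched by the opposite change in an independent partner $\bu$, which leaves the sum fixed. The same partner also matches a change between two vectors at which the functional is known to vanish.

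\begin{lemma}\label{lem:key}
Let $\cD(\R)$ have the square root property. Let $H$ be an additive functional on $\cD(\R^{2p})$, with values in an abelian group, such that $H(\bx,\by)=0$ for all independent $\bx, \by \in \cD(\R^p)$. If $\bz, \bz' \in \cD(\R^{2p})$ are identically distributed and some uniform variable is independent of $(\bz,\bz')$, then $H(\bz)=H(\bz')$.
\end{lemma}

\begin{proof}
\textit{Step 1: density bounds.} Choose $b$ with $\PP(|\bz|+1 \le b) \ge 1/2$ and define on $\R^{2p}$
\[
r(s) = \PP(|\bz|+1 \ge |s|)^{1/2}, \qquad r_1(s) = \PP(|\bz|+1+b \ge |s|)^{1/2}.
\]
From the given uniform variable we generate the following mutually independent auxiliary variables: $\theta$ uniform on $(0,1]$, $\bn_1$ and $\bn_2$ uniform on $[-1,1]^{2p}$, $\bk$ with density $r_1/\int r_1$, and two spare uniform variables. By Lemma \ref{lem:envelope}, $\bk \in \cD(\R^{2p})$, so that lemma also applies to
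\[
r_2(s) = \PP(|\bz|+|\bk|+1 \ge |s|)^{1/2}, \qquad s \in \R^p.
\]
With $c = 1/(2\int r_1)$, we have three bounds.
\begin{itemize}
\item[a)] The densities of $\bz+\bn_1$ and $\bz+\bn_1+\bk$ at $(s_1,s_2) \in \R^p \times \R^p$ are at most $r_2(s_1)r_2(s_2)$.
\item[b)] The joint density $f$ of $(\bz+\bn_1, \bn_2-\bz)$ satisfies $f(s,t) \le r(s)r(t)$.
\item[c)] The density of $\bz+\bn_1+\bk$ is at least $cr$.
\end{itemize}
Indeed, if $\bw$ is independent of $\bn_1$, the density of $\bw+\bn_1$ at $s$ is at most $\PP(|s-\bw| \le 1) \le \PP(|\bw|+1 \ge |s|)$. For $\bw = \bz$ and $\bw = \bz+\bk$ this is at most $\min\{r_2(s_1),r_2(s_2)\}^2$, which gives a). Likewise
\[
f(s,t) \le \PP(|s-\bz| \le 1, \, |t+\bz| \le 1) \le \min\{r(s),r(t)\}^2,
\]
which gives b). The density in c) is $\E\, r_1(s-\bz-\bn_1)/\int r_1$. On the event $|\bz+\bn_1| \le b$, which has probability at least $1/2$, we have $r_1(s-\bz-\bn_1) \ge r(s)$, and c) follows.

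Fix $\gamma \in (0,1/4)$ and then an integer $N$ such that
\begin{equation}\label{eq:constants}
2\gamma \Big( \int r_2 \Big)^2 \le 1, \qquad \frac{1}{N} \le \gamma, \qquad \frac{1}{N} \le \frac{\gamma c}{\int r}.
\end{equation}

\textit{Step 2: reduction to a small event.} For $j = 0, \ldots, N$, let $\bz_j$ equal $\bz'$ on $\{\theta \le j/N\}$ and $\bz$ elsewhere, so that $\bz_0=\bz$ and $\bz_N=\bz'$. Conditioning on the auxiliary variables shows that each $\bz_j$ has the distribution of $\bz$ and is independent of them. It suffices to prove $H(\bz_{j-1})=H(\bz_j)$, and we rename these two vectors $\bz$ and $\bz'$. Each of them separately is independent of the auxiliary variables, so a)--c) remain valid. The difference $\bd = \bz'-\bz$ now vanishes outside $B = \{(j-1)/N < \theta \le j/N\}$.

Choose an event $C \in \sigma(\theta)$ of probability $\gamma$ disjoint from $B$, and put $A = B \cup C$ and $\bv = \bz + \bn_1 + 1_C\bk$. The vector $\bn_1 + 1_C \bk$ is independent of $\bz$ and also independent of $\bz'$. Therefore
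\begin{equation}\label{eq:chain1}
H(\bz') - H(\bz) = H(\bv+\bd) - H(\bv).
\end{equation}

\textit{Step 3: a vector with independent halves.} Let $g$ be the density of the measure $\PP(A, \bv \in \cdot\,)$. It is $1/N$ times the density of $\bz+\bn_1$ plus $\gamma$ times that of $\bz+\bn_1+\bk$. By a), c) and \eqref{eq:constants},
\begin{equation}\label{eq:g}
\gamma c\, r \le g \le \pi, \qquad \text{where } \pi(s_1,s_2) = \frac{r_2(s_1)r_2(s_2)}{(\int r_2)^2}.
\end{equation}
Let $\tilde\bv = \bv$ on $A$. Outside $A$, generate $\tilde\bv$ from the first spare variable with the density $(\pi-g)/\{1-\PP(A)\}$. Then $\tilde\bv$ has density $\pi$. So its two halves are independent, and $\tilde\bv \in \cD(\R^{2p})$ by Lemma \ref{lem:envelope}.

\textit{Step 4: a common independent partner.} Let $\mathcal{A} = \sigma(\bv,\tilde\bv,1_A)$ and define the random function
\[
\beta(t) = 1_A \frac{f(\bv,t)}{N g(\bv)}, \qquad t \in \R^{2p},
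\]
noting that $g(\bv)>0$ almost surely on $A$. A bounded $\mathcal{A}$-measurable variable $w$ equals $\chi(\bv)$ on $A$ for some Borel function $\chi$, because $\tilde\bv=\bv$ there. Also $f(s,\cdot)=0$ where $g(s)=0$, by b) and \eqref{eq:g}. Hence, for Borel sets $U$,
\[
\E\big( w \, 1_B \, 1_{\{\bn_2-\bz \in U\}} \big) = \frac{1}{N} \int \chi(s) \int_U f(s,t)\,dt\,ds = \E\Big( w \int_U \beta \Big).
\]
That is, $\PP(B, \bn_2-\bz \in U \mid \mathcal{A}) = \int_U \beta$. By b), \eqref{eq:g} and \eqref{eq:constants},
\[
\beta \le \frac{r}{N\gamma c} \le \rho, \qquad \text{where } \rho = \frac{r}{\int r}.
\]
Moreover, $\int(\rho-\beta) = \PP(B^c \mid \mathcal{A})$, which is almost surely positive on $B^c$. Let $\bu = \bn_2-\bz$ on $B$. Outside $B$, generate $\bu$ from the second spare variable with the $\mathcal{A}$-measurable density $(\rho-\beta)/\int(\rho-\beta)$, as is possible by \cite[Lemma 3.22]{kallenberg}. The conditional density of $\bu$ given $\mathcal{A}$ is then $\beta + (\rho-\beta) = \rho$. So $\bu$ is independent of $(\bv,\tilde\bv)$, and $\bu \in \cD(\R^{2p})$ by Lemma \ref{lem:envelope}.

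\textit{Step 5: conclusion.} The triples $(\bv,\tilde\bv,\bu)$ and $(\bv+\bd,\tilde\bv+\bd,\bu-\bd)$ coincide outside $B$. On $B$ they are
\[
(\bz+\bn_1, \, \bz+\bn_1, \, \bn_2-\bz) \quad \text{and} \quad (\bz'+\bn_1, \, \bz'+\bn_1, \, \bn_2-\bz'),
\]
which have the same conditional distribution given $B$. The two triples are therefore identically distributed. In particular, $\bu-\bd$ is independent of $(\bv+\bd,\tilde\bv+\bd)$, and $\tilde\bv+\bd$ has independent halves. Additivity gives
\begin{align*}
H(\bv) + H(\bu) &= H(\bv+\bu) = H(\bv+\bd) + H(\bu-\bd),\\
H(\tilde\bv) + H(\bu) &= H(\tilde\bv+\bu) = H(\tilde\bv+\bd) + H(\bu-\bd).
\end{align*}
As $H(\tilde\bv) = H(\tilde\bv+\bd) = 0$, the second line shows that $H(\bu)=H(\bu-\bd)$. The first then gives $H(\bv)=H(\bv+\bd)$, and \eqref{eq:chain1} finishes the proof.
\end{proof}

The last two lemmas use Fourier analysis in the manner of \cite{rs, mattner99}. We write $\varphi_\bx$ for the characteristic function of $\bx$ and $\hat\sigma(t) = \int e^{it^\top s}\sigma(ds)$, and we record two facts. First, for every neighbourhood of the origin there is a distribution with all moments whose characteristic function vanishes outside it. To obtain one, take a density proportional to $|\hat\chi|^2$ for a smooth $\chi$ of small support.

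Second, let $\sigma = \sigma^+ - \sigma^-$ be a real signed measure with $\|\sigma\| = \int(1+|s|)^q\,|\sigma|(ds) < \infty$, and let $\bu^\pm$ be compound Poisson vectors with intensity measures $\sigma^\pm$. Then
\begin{equation}\label{eq:poisson}
\varphi_{\bu^+}/\varphi_{\bu^-} = \exp\{\hat\sigma - \hat\sigma(0)\}, \qquad 1 + \E|\bu^\pm|^q \le \E(1+|\bu^\pm|)^q \le e^{\|\sigma\|},
\end{equation}
where the last inequality uses $1+|s+t| \le (1+|s|)(1+|t|)$.

Let $\cG_m$ be the additive group of germs at the origin of smooth functions $h: \R^m \to \mathbb{C}$ with $h(0)=0$ and $h(-t) = \overline{h(t)}$. For $\bx \in \cM(\R^m)$, let $\psi_\bx \in \cG_m$ be the germ of $\log \varphi_\bx$. The next lemma is a multivariate variant of the theorem of Mattner \cite{mattner99}, and we include a proof to have it in the form we need.

\begin{lemma}\label{lem:germ}
Every element of $\cG_m$ is a difference $\psi_\bx - \psi_\by$. If $F: \cM(\R^m) \to \R$ is additive and self-contained, then $F(\bx) = \Lambda(\psi_\bx)$ for a group homomorphism $\Lambda: \cG_m \to \R$. If moreover $F(\bx) \to 0$ as $\|\bx\|_q \to 0$ for some $q < \infty$, then $F$ is a finite linear combination of cumulants.
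\end{lemma}

\begin{proof}
After multiplication by a real even cutoff function, a germ $h \in \cG_m$ is the Fourier transform of a real Schwartz function $\sigma$. By \eqref{eq:poisson}, applied for all $q$, we have $\bu^\pm \in \cM(\R^m)$ and $h = \psi_{\bu^+} - \psi_{\bu^-}$.

As the space is atomless, $F$ can be viewed as a function on the distributions with all moments that is additive under convolution. If $\psi_\bx = \psi_\by$, the distributions of $\bx$ and $\by$ become equal after convolution with a distribution that has all moments and a characteristic function of small enough support. Hence $F(\bx)=F(\by)$. Thus $\Lambda(\psi_\bx - \psi_\by) = F(\bx)-F(\by)$ is a well-defined homomorphism.

Under the continuity assumption, the map
\[
\sigma \mapsto \Lambda\{\hat\sigma - \hat\sigma(0)\} = F(\bu^+) - F(\bu^-)
\]
is a homomorphism on the real Schwartz space, and it is continuous at the origin by \eqref{eq:poisson}. It is therefore a tempered distribution. It vanishes whenever $\hat\sigma$ vanishes near the origin, so its Fourier transform is supported at the origin. It is thus given by integration against a polynomial $\sum c_\alpha s^\alpha$. If $\hat\sigma$ has the germ $\psi_\bx$, then $\int \sigma = 0$ and $\int s^\alpha \sigma(s)\,ds = \kappa_\alpha(\bx)$ for $\alpha \ne 0$. Hence $F(\bx) = \sum_{\alpha \neq 0} c_\alpha \kappa_\alpha(\bx)$.
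\end{proof}

The final lemma passes from $\cM$ to $\cL^q$. Density alone does not suffice for this, since continuity is assumed at one point only.

\begin{lemma}\label{lem:extend}
Let the probability space be rich. If $R: \cL^q(\R^p) \to \R$ is additive, is continuous at the origin and vanishes on $\cM(\R^p)$, then $R=0$.
\end{lemma}

\begin{proof}
Let $\bx \in \cL^q(\R^p)$ have the distribution $\mu$. We work in the convolution Banach algebra of real signed measures with the norm $\|\sigma\|$ defined above, and first invert $\varphi_\bx$ locally by Wiener's argument. Take a real Schwartz function $\eta$ with $\hat\eta=1$ near the origin. For $0 < a \le 1$, put $\eta_a(s) = a^p\eta(as)$ and $\nu = \eta_a - \mu*\eta_a$. Then
\[
\int (1+a|s|)^q |\nu(s)|\,ds \le \E \int (1+|s|)^q |\eta(s) - \eta(s-a\bx)|\,ds.
\]
The inner integral is at most a constant times $(1+|\bx|)^q$ and tends to zero with $a$. By dominated convergence we may fix $a$ so that the left-hand side is less than one. The weight $(1+a|s|)^q$ defines an equivalent algebra norm, so the series $\tau = \sum_{j \ge 0} \nu^{*j}$ converges. Near the origin $\hat\nu = 1-\varphi_\bx$, and thus $\hat\tau = 1/\varphi_\bx$.

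The distributions $\mu_n$ of $\bx_n = \bx 1_{\{|\bx| \le n\}}$ satisfy $\|\mu_n-\mu\| \to 0$. For large $n$ we can therefore define
\[
\sigma_n = \sum_{j \ge 1} \frac{(-1)^{j+1}}{j} \{\tau*(\mu_n-\mu)\}^{*j}.
\]
We have $\|\sigma_n\| \to 0$ and $\hat\sigma_n(0)=0$, and $\exp \hat\sigma_n = \varphi_{\bx_n}/\varphi_\bx$ near the origin. By \eqref{eq:poisson}, any compound Poisson vectors $\bu_n^\pm$ associated with $\sigma_n$ satisfy $\|\bu_n^\pm\|_q \to 0$ and
\[
\varphi_\bx \varphi_{\bu_n^+} = \varphi_{\bx_n} \varphi_{\bu_n^-}
\]
in a neighbourhood of the origin. Choose $\bu_n^+$ and $\bz \in \cM(\R^p)$ such that $\bx, \bu_n^+, \bz$ are independent and $\varphi_\bz$ vanishes outside this neighbourhood. Then $\bx+\bu_n^+ +\bz$ has the characteristic function $\varphi_{\bx_n}\varphi_\bz \varphi_{\bu_n^-}$ everywhere. By the transfer theorem we can write
\[
\bx+\bu_n^+ +\bz = \by_n + \bu_n^-,
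\]
where $\by_n$ is independent of $\bu_n^-$ and has the characteristic function $\varphi_{\bx_n}\varphi_\bz$. In particular, $\by_n \in \cM(\R^p)$. Applying $R$ to both sides gives $R(\bx) = R(\bu_n^-) - R(\bu_n^+)$, and the right-hand side tends to zero.
\end{proof}

\end{document}
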